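\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathsf H}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Sharp Computational Transition for Detecting Shuffled Linear Regression with More Responses than Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shuffled regression model $Y=\Pi_*XQ_*+\sigma Z$ with $n$ samples, $d$ predictors and $m>d$ responses. Here $X$ and $Z$ are standard Gaussian, $\Pi_*$ is a uniform permutation, and $Q_*$ has independent $\mathcal N(0,1/d)$ entries. The task is to test this model against the product of its marginals. Li (2025) proved low-degree lower bounds for $m\le d$ and left open the case $m>d$, in which the entries of $Y$ are dependent under the null.

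We show that for $m\gtrsim n$ and $1\ll d\ll n$ the problem has a sharp transition at $\sigma^2=\sqrt{mn}/d$. (1) Above this noise level, polynomials of degree $c\kappa$ fail, where $\kappa=d\sigma^4/m\geq n/d$, provided $\kappa\lesssim n/\log n$. They fail even if their dependence on $Y$ is unrestricted. (2) This bound is optimal up to a factor $\log^2n$, and detection is possible in time $\mathrm{poly}(m)\exp(O(\kappa\log^2n))$. (3) Below this noise level, a polynomial-time test succeeds. For $d\ll m\ll n$ the transition occurs at the scale $\sigma^2\asymp m/d$ instead. The lower bound rests on a substitution rule for conditional expectations of Hermite polynomials, and requires no orthogonal basis for the law of $Y$.
\end{abstract}

\section{Introduction}

This paper concerns the following model of regression with lost labels.

\begin{defn}\label{def-model}
Let $X\in\R^{n\times d}$ and $Z\in\R^{n\times m}$ have i.i.d.\ $\mathcal N(0,1)$ entries, let $Q_*\in\R^{d\times m}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, and let $\Pi_*$ be a uniform $n\times n$ permutation matrix, all four independent. For $\sigma>0$ put
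\[
Y=\Pi_*XQ_*+\sigma Z\,.
\]
We write $\Pb$ for the law of $(X,Y)$, and $\Qb$ for the product of the law of $X$ and the law of $Y$.
\end{defn}

The \emph{detection} problem is to test $\Pb$ against $\Qb$. Li \cite{Li25} studied it for $m\le d$, with $Q_*$ uniform among matrices with orthonormal columns. He showed that degree-$D$ polynomials fail when $D^4=o(d/m)$, and when $m=d$ and $D=o(\sigma)$. He also gave an efficient test for $m=d$ and $\sigma=o(1)$.

When $m>d$ the columns of $Q_*$ cannot be orthonormal. The Gaussian prior in Definition~\ref{def-model} keeps their length close to one, so $\sigma^{-2}$ is still the signal-to-noise ratio of a single response. The entries of $Y$ are now dependent, and the null has to keep this dependence, since otherwise a test could ignore $X$. For this reason, formulating a detection problem for $m>d$ and proving a lower bound for it was left open in \cite[Remark~1.7]{Li25}.

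We prove such a lower bound, and it determines how far additional responses raise the noise level that low-degree tests can tolerate. Set
\begin{equation}\label{eq-parameters}
N=\min\{m,n\}\,,\qquad \gamma=\frac{mn}{d^2\sigma^4}\,,\qquad \lambda=\frac{m}{d\sigma^2}\,,\qquad \kappa=\frac{d\sigma^4}{m}=\frac{n}{\gamma d}\,.
\end{equation}

\begin{thm}[Informal]\label{thm-informal}
Suppose $1\ll d\ll N$ and fix $\epsilon>0$.
\begin{itemize}
\item[(1)] If $\sigma^2\ge(1+\epsilon)\sqrt{mn}/d$, then polynomials of degree $c\min\{\kappa,N/\log n\}$ do not weakly separate $\Pb$ and $\Qb$.
\item[(2)] If $\sigma^2\gg m/d$, the same holds for degree $c\min\{\lambda^{-2},(m/\lambda)^{2/3}\}$.
\item[(3)] If $\sigma^2\le(1-\epsilon)\sqrt{mn}/d$ and $\sigma^2=O(m/d)$, then a polynomial-time test has vanishing error.
\item[(4)] In the setting of (1), if $\kappa\le cN/\log n$, then the low-degree advantage diverges at degree $O(\kappa\log^2n)$, and a test with vanishing error runs in time $\mathrm{poly}(m)\exp(O(\kappa\log^2 n))$.
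\end{itemize}
Throughout, only the degree in $X$ is counted. The dependence on $Y$ may be arbitrary.
\end{thm}

\begin{remark}
Suppose $m\gtrsim n$. Then the second condition in Item~(3) follows from the first, and Items~(1) and~(3) meet at $\sigma^2=\sqrt{mn}/d$. For $d\gg\log n$ the required degree jumps there from an arbitrarily slowly growing function to at least $cn/d$. This contrasts with the smooth trade-off described in \cite{Li25} for $m\le d$. By Item~(4), detection remains statistically possible in the whole window
\[
\frac{\sqrt{mn}}{d}\le\sigma^2\le c\,\frac{\sqrt{mn}}{\sqrt{d\log n}}\,,
\]
so the obstruction is computational. For $m\ll n$, the first condition in Item~(3) follows from the second, and Items~(2) and~(3) meet at $\sigma^2\asymp m/d$. Thus the tolerable noise variance grows linearly in $m$ until $m\asymp n$, and like $\sqrt m$ afterwards.
\end{remark}

\begin{remark}
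The positive result of \cite{Li25} for isometric $Q_*$ and vanishing noise has no analogue for all $m>d$. After multiplying $Y$ by $\sqrt{d/m}$, all $d$ singular values of the regression matrix are $1+o(1)$ and the noise variance is $1/\lambda$. Take $m=n^2$, $d=\lfloor\sqrt n\rfloor$ and $\gamma=1/2$. The noise variance is then $\sqrt{2/n}$, yet polynomials of degree $c\sqrt n$ fail.
\end{remark}

\begin{remark}
In the range of Item~(4), any algorithm that recovers $\Pi_*$ with high probability gives a test with vanishing error at polynomial extra cost. It suffices to evaluate the statistic $T_\iota$ of Section~\ref{subsec-item4} at the estimated matching. So our evidence of hardness also applies to exact recovery.
\end{remark}

\subsection{Discussions}

\noindent{\bf Shuffled regression and Procrustes matching.} For one response, statistical thresholds for recovery and detection are studied in \cite{LWX24,GWX26}. For $m=d$ and orthogonal $Q_*$, Niu, Schramm and Xu \cite{NSX26} recover $\Pi_*$ efficiently above an explicit constant correlation and analyze the low-degree advantage. Huang, Jiao, Li and Li \cite{HJLL26} reach every constant correlation in a related geometric graph model, and adapt the method of \cite{Li25} to prove a low-degree lower bound there. Wang and Hu \cite{WH26} find statistical thresholds when the joint Gaussian law is unknown, and prove a low-degree bound for views of equal dimension. Chen et al.\ \cite{CJM+22} match two noisy low-rank matrices with common right singular vectors.

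The low-degree bounds just mentioned concern nulls generated by independent rows. The method of \cite{Li25} uses this independence to reduce to $D$ aligned rows. No such reduction can prove Item~(1). The law of $D$ aligned rows does not depend on $n$, whereas multiplying $n$ by four moves $\gamma$ from $1/2$ to $2$.

\medskip
\noindent{\bf Lower bounds without a product null.} Schramm and Wein \cite{SW22} introduced the idea of working in the independent latent variables that generate the data. It was applied to testing between two planted models in \cite{RSWY23}, and to estimation of permutations in \cite{EGV25}. The closest work in technique is that of Sohn and Wein \cite{SW25}, extended to testing in \cite{SGSW26}. They obtain sharp thresholds by exhibiting a dual certificate in an orthonormal basis of the latent variables. One of their applications is the estimation of a single entry of a spiked Wigner signal of growing rank.

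Our inequality \eqref{eq-certificate} is a certificate bound of this kind. The difference is that we need certificates for \emph{all} invariant polynomials of $X$ up to degree of order $\kappa$, and we must sum their squared norms. Lemma~\ref{lem-substitution} gives these certificates in closed form. Lemmas~\ref{lem-composition} and~\ref{lem-trace} bound the sum with no polynomial loss in the degree.

\medskip
\noindent{\bf The spectral threshold and the algorithms.} The equation $\gamma=1$ is the Baik--Ben Arous--P\'ech\'e threshold \cite{BBP05,Paul07} of the matrix $Y$. For $\gamma>1$ the top singular subspace of $Y$ is correlated with the shuffled column space of $X$. Our test then compares signed subgraph counts, following \cite{BCL+19,MWXY24}, and computes them by color coding \cite{AYZ95}. The principle that a family of templates with a large enough growth rate handles any constant correlation appears in \cite{HJLL26}. We use graphs whose degrees are all odd, which makes the moment calculation short. Item~(4) uses the familiar device of enumerating seeds.

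\medskip
\noindent{\bf Open problems.} We do not treat the critical window $\gamma=1+o(1)$, or priors other than the Gaussian one. We prove no matching degree upper bound for Item~(2). Item~(4) gives a diverging advantage and a consistent test, but we do not show that its statistic strongly separates. Finally, low-degree bounds are evidence of hardness and not a proof of it; see \cite{Hopkins18,KWB22} and the counterexamples in \cite{BHJK25}. A reduction from a standard assumption that reaches the constant $\gamma=1$ would be of interest.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ for the symmetric group, and $O(d)$ for the orthogonal group. For a matrix $M$, the $i$-th row is $M_i$, and the operator and Frobenius norms are $\|M\|_{\op}$ and $\|M\|_{\Fr}$. For a multi-index $\mathsf A$, the symbols $|\mathsf A|$, $\mathsf A!$ and $x^{\mathsf A}$ have their usual meaning. The unadorned norm $\|\cdot\|$ is reserved for the norm on polynomials in Definition~\ref{def-fischer}. Limits are taken as $n\to\infty$, with $d,m,\sigma$ depending on $n$. Running times count arithmetic operations, and eigendecomposition is regarded as a polynomial-time step.

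\section{The low-degree polynomial framework}

Since $\sigma$ is known, we may divide $Y$ by it. From now on
\begin{equation}\label{eq-rescaled}
Y=\tau\,\Pi_*XG^\top+Z\,,\qquad \tau^2=\frac1{d\sigma^2}\,,
\end{equation}
where $G\in\R^{m\times d}$ is standard Gaussian. In these terms
\[
\gamma=\tau^4mn\,,\qquad\lambda=\tau^2m\,,\qquad \kappa^{-1}=\tau^4md\,.
\]
The \emph{aligned model} is \eqref{eq-rescaled} with $\Pi_*$ replaced by the identity.

\begin{defn}
Let $\mathcal F_D$ be the space of functions $f(X,Y)=\sum_{|\mathsf A|\le D}X^{\mathsf A}f_{\mathsf A}(Y)$, where the $f_{\mathsf A}(Y)$ are arbitrary square-integrable functions. Define
\[
\Adv_{\le D}=\sup_{0\neq f\in\mathcal F_D}\frac{\E_\Pb[f]}{\sqrt{\E_\Qb[f^2]}}\,.
\]
Following \cite{BAH+22}, $f$ \emph{strongly separates} $\Pb$ and $\Qb$ if
$\max\{\Var_\Pb f,\Var_\Qb f\}=o\big((\E_\Pb f-\E_\Qb f)^2\big)$. It \emph{weakly separates} them if this holds with $O(\cdot)$ in place of $o(\cdot)$.
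\end{defn}

The space $\mathcal F_D$ contains every polynomial of degree at most $D$ in $(X,Y)$, which is the class considered in \cite{Li25}. Optimizing over the constant added to $f$ gives
\[
(\E_\Pb f-\E_\Qb f)^2\le(\Adv_{\le D}^2-1)\Var_\Qb f\qquad\text{for all }f\in\mathcal F_D\,.
\]
Hence $\Adv_{\le D}=1+o(1)$ rules out weak separation. The formal version of Theorem~\ref{thm-informal} is as follows.

\begin{thm}\label{thm-main}
For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following hold whenever $n\ge2$ and $1\le d\le N$.
\begin{itemize}
\item[(1)] If $\gamma\le1-\epsilon$ and $D\le c\min\{\kappa,N/\log n\}$, then $\Adv_{\le D}^2\le1+C/\kappa$.
\item[(2)] If $D\le c\min\{\lambda^{-2},(m/\lambda)^{2/3}\}$, then $\Adv_{\le D}^2\le1+C\lambda^2$.
\item[(3)] Suppose $d\to\infty$, $d=o(N)$, $\gamma\ge1+\epsilon$ and $\lambda\ge\epsilon$. Then a randomized test running in time $(mn)^C$ has vanishing type-I and type-II errors. Moreover, for every $D\to\infty$ some $f\in\mathcal F_D$ strongly separates $\Pb$ and $\Qb$.
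\item[(4)] Suppose $\gamma\le1$ and $C\kappa\log n\le N$. Then for some $D\le C\kappa\log^2n$ there is a nonnegative $f\in\mathcal F_D$, computable in time $m^C\exp(C\kappa\log^2n)$, such that $\Pb(f\ge1)\to1$ and $\E_\Qb[f^2]\to0$. In particular $\Adv_{\le D}\to\infty$, and the test $\mathbf 1\{f\ge1\}$ has vanishing errors.
\end{itemize}
\end{thm}

\section{Proof of Theorem~\ref{thm-main}}

The main result is Item~(1), whose proof has three steps.
\begin{itemize}
\item We expand in Hermite polynomials of $X$ only. The squared advantage becomes a sum of squared norms of conditional expectations given $Y$ (Section~\ref{subsec-adv}).
\item Integration by parts replaces a polynomial of $X$ by a polynomial of $(X,Z)$ with the same conditional expectation. Repeating this moves almost all of the dependence onto $Z$ (Section~\ref{subsec-substitution}).
\item Each repetition contracts the part that still depends on $X$ by a factor close to $\gamma$ per variable. We bound the resulting norms and sum them over permutation-invariant polynomials (Section~\ref{subsec-item1}).
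\end{itemize}
Sections~\ref{subsec-item2}, \ref{subsec-item3} and~\ref{subsec-item4} prove the other three items.

\subsection{Explicit formula for the low-degree advantage}\label{subsec-adv}

\begin{defn}\label{def-fischer}
On real polynomials in finitely many variables $u=(u_i)$, the \emph{Fischer inner product} is given by $\langle u^{\mathsf A},u^{\mathsf B}\rangle=\mathsf A!\,\mathbf 1\{\mathsf A=\mathsf B\}$. For a vector or matrix of polynomials, $\|\cdot\|^2$ is the sum of the squared norms of the entries. The linear map $\He$ sends $u^{\mathsf A}$ to $\prod_iH_{\mathsf A_i}(u_i)$, where $H_j$ is the monic Hermite polynomial of degree $j$ for the standard Gaussian measure.
\end{defn}

We use the following classical facts; see \cite{Janson97}. Let $\xi$ be a standard Gaussian vector.
\begin{itemize}
\item[(H1)] $\E[\He P(\xi)\,\He P'(\xi)]=\langle P,P'\rangle$, and $\He$ commutes with orthogonal changes of variables.
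\item[(H2)] $\E[\He P(\xi)F(\xi)]=\E[(P(\partial)F)(\xi)]$ for smooth $F$ whose derivatives of all orders grow at most polynomially.
\item[(H3)] The inverse of $\He$ is given by $(\He^{-1}P)(u)=\E P(u+\xi)$.
\item[(H4)] Multiplication by $u_i$ is adjoint to $\partial_i$. If $P$ is homogeneous of degree $j$ in a group of variables $u'$, then $\|\nabla_{u'}P\|^2=j\|P\|^2$.
\item[(H5)] For linear forms, $\langle\prod_{s=1}^pl_s,\prod_{s=1}^pl'_s\rangle=\sum_{\pi\in\mathfrak S_p}\prod_s\langle l_s,l'_{\pi(s)}\rangle$. If $P$ is homogeneous of degree $p$ and $L$ is a linear map, then $\|P\circ L\|\le\|L\|_{\op}^p\|P\|$.
\end{itemize}

We use $x,g,z$ for matrices of variables with the same shapes as $X,G,Z$. Let $\mathcal I_p$ be the space of homogeneous polynomials $P(x)$ of degree $p$ such that $P(\Pi xO)=P(x)$ for all permutation matrices $\Pi$ and all $O\in O(d)$. Fix an orthonormal basis $\mathcal B_p$ of $\mathcal I_p$. Taking $O=-I$ shows that $\mathcal I_p=\{0\}$ for odd $p$.

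\begin{lemma}\label{lem-adv}
With expectations taken in the aligned model,
\[
\Adv_{\le D}^2=1+\sum_{\substack{2\le p\le D\\ p\text{ even}}}\ \sum_{P\in\mathcal B_p}\E\Big[\E[\He P(X)\mid Y]^2\Big]\,.
\]
\end{lemma}

\begin{proof}
Extend $\bigcup_{p\le D}\mathcal B_p$ to an orthonormal basis $\mathcal B$ of all polynomials in $x$ of degree at most $D$. Every $f\in\mathcal F_D$ can be written as $\sum_{P\in\mathcal B}\He P(X)f_P(Y)$. Then
\[
\E_\Qb[f^2]=\sum_{P}\E[f_P(Y)^2]\,,\qquad \E_\Pb[f]=\sum_P\E\big[f_P(Y)\,\E_\Pb[\He P(X)\mid Y]\big]\,.
\]
By Cauchy--Schwarz and its equality case, $\Adv_{\le D}^2=\sum_{P\in\mathcal B}\E\big[\E_\Pb[\He P(X)\mid Y]^2\big]$.

Under $\Pb$, the pair $(\Pi XO,Y)$ has the same law as $(X,Y)$. So $\E_\Pb[\He P(X)\mid Y]$ is unchanged when $P$ is averaged over $\mathfrak S_n\times O(d)$. This average is the orthogonal projection onto the invariant polynomials, so only the elements of $\bigcup_p\mathcal B_p$ contribute. For these we have $\He P(X)=\He P(\Pi_*X)$, and $(\Pi_*X,Y)$ has the law of the aligned model.
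\end{proof}

\subsection{Replacing the design by the noise}\label{subsec-substitution}

In this subsection and the next two we work in the aligned model $Y=\tau XG^\top+Z$. For polynomials $\Psi,\Psi'$ in $(x,g,z)$, write $\Psi\equiv\Psi'$ if $\He\Psi(X,G,Z)$ and $\He\Psi'(X,G,Z)$ have the same conditional expectation given $Y$. By Jensen's inequality and (H1),
\begin{equation}\label{eq-certificate}
P(x)\equiv\Psi\quad\Longrightarrow\quad \E\Big[\E[\He P(X)\mid Y]^2\Big]\le\|\Psi\|^2\,.
\end{equation}

\begin{lemma}\label{lem-one-step}
Let $X'$ and $G'$ be standard Gaussian matrices with the shapes of $X$ and $G$. For all polynomials $\Psi(x,z)$ and $\Phi(g,z)$,
\[
\Psi(x,z)\equiv\E_{G'}\Psi\big(\tau z(g+G'),z\big)\,,\qquad \Phi(g,z)\equiv\E_{X'}\Phi\big(\tau z^\top(x+X'),z\big)\,.
\]
\end{lemma}

\begin{proof}
It suffices to test against $F(Y)$ for smooth, compactly supported $F$. On functions of $Y$ we have $\partial_{X_{ia}}=\tau\sum_jG_{ja}\partial_{Z_{ij}}$. This identity can be iterated, because derivatives in $X$ and $Z$ leave $G$ fixed. By (H2),
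\begin{equation}\label{eq-ibp}
\E[\He\Psi(X,Z)F(Y)]=\E[\Psi(\partial_X,\partial_Z)F(Y)]=\sum_{\mathsf B}\E\big[c_{\mathsf B}(G)\,\partial_Z^{\mathsf B}F(Y)\big]\,,
\end{equation}
where the polynomials $c_{\mathsf B}$ are defined by $\Psi(\tau zg,z)=\sum_{\mathsf B}c_{\mathsf B}(g)z^{\mathsf B}$. Apply (H2) in $Z$ and (H3) in $G$. The right side becomes $\E[\He\Psi'(G,Z)F(Y)]$ with $\Psi'=\sum_{\mathsf B}\E_{G'}[c_{\mathsf B}(g+G')]z^{\mathsf B}$. This is the first claim. The second follows by transposing $Y$.
\end{proof}

We now iterate these two rules. Let $w$ be an $n\times n$ matrix of $n^2$ new variables, and define
\begin{equation}\label{eq-R}
(\mathcal R_\ell P)(w,x)=\frac1{\ell!}\Big(\frac12\sum_{i,j\in[n]}\sum_{a\in[d]}w_{ij}\,\partial_{x_{ia}}\partial_{x_{ja}}\Big)^{\ell}P(x)\,.
\end{equation}
Fix an integer $t\ge1$ and define two symmetric $n\times n$ matrices of polynomials in $z$:
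\[
W=\tau^2zz^\top\,,\qquad K=W+W^2+\dots+W^{2t}\,.
\]

\begin{lemma}\label{lem-substitution}
If $P(x)$ is homogeneous of degree $p$, then
\[
P\equiv\sum_{0\le\ell\le p/2}(\mathcal R_\ell P)(K,W^tx)\,.
\]
\end{lemma}

\begin{proof}
Applying the two rules of Lemma~\ref{lem-one-step} in turn gives
\[
\Psi(x,z)\equiv\E_{X',G'}\Psi\big(Wx+WX'+\tau zG',\,z\big)\,.
\]
After $t$ repetitions, with independent copies $X^{(j)},G^{(j)}$ of $X',G'$, we obtain
\[
P(x)\equiv\E_\Xi P(W^tx+\Xi)\,,\qquad \Xi=\sum_{j=0}^{t-1}W^j\big(WX^{(j)}+\tau zG^{(j)}\big)\,.
\]
For each real value of $z$, the columns of $\Xi$ are independent centered Gaussian vectors with covariance $\sum_{j=0}^{t-1}W^{2j}(W^2+W)=K$. Convolution with this Gaussian acts on polynomials as $\exp(\frac12\sum_{i,j,a}K_{ij}\partial_{x_{ia}}\partial_{x_{ja}})$. Expanding the exponential gives the claim.
\end{proof}

\subsection{Proof of Item (1)}\label{subsec-item1}

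The sharp constant comes from the following inequality. In the Fischer norm, multiplication by $z^\top$ costs about $\sqrt m$ and multiplication by $z$ costs about $\sqrt n$. Using the operator norm of a Gaussian matrix would cost $\sqrt m+\sqrt n$ each time.

\begin{lemma}\label{lem-multiplication}
Let $u$ and $v$ be column vectors of lengths $n$ and $m$, whose entries are polynomials in $(x,z)$ of degree at most $r$ in $z$. Then
\[
\|z^\top u\|^2\le(m+r)\|u\|^2\,,\qquad\|zv\|^2\le(n+r)\|v\|^2\,.
\]
\end{lemma}

\begin{proof}
By (H4) and the product rule,
\[
\|z^\top u\|^2=\sum_{j\in[m]}\sum_{i,i'\in[n]}\langle z_{ij}u_i,z_{i'j}u_{i'}\rangle=m\|u\|^2+\sum_{j,i,i'}\langle\partial_{z_{i'j}}u_i,\partial_{z_{ij}}u_{i'}\rangle\,.
\]
By Cauchy--Schwarz, the last sum is at most $\sum_i\|\nabla_zu_i\|^2$, which is at most $r\|u\|^2$ by (H4). The second inequality is symmetric.
\end{proof}

For the rest of this subsection set
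\begin{equation}\label{eq-alpha}
r=2tD\,,\qquad\bar\gamma=\tau^4(m+r)(n+r)\,,\qquad\alpha=\frac{\tau^4(m+r)}{(1-\sqrt{\bar\gamma})^4}\,,
\end{equation}
and assume $\bar\gamma<1$. Let $S$ be a matrix of polynomials. Applying Lemma~\ref{lem-multiplication} to its rows or columns, we get
\begin{equation}\label{eq-W}
\|WS\|^2\le\bar\gamma\|S\|^2\,,\qquad\|SW\|^2\le\bar\gamma\|S\|^2\,,\qquad\|Sz\|^2\le(m+r)\|S\|^2\,.
\end{equation}
The first two hold if $S$ has degree at most $r-1$ in $z$, and the third if it has degree at most $r$.

\begin{lemma}\label{lem-composition}
Let $R(w,x)$ be homogeneous of degree $\ell$ in $w$ and of degree $q$ in $x$, with $2\ell+q\le D$. Then
\[
\|R(K,W^tx)\|^2\le(2\alpha)^\ell\,\bar\gamma^{\,tq}\,\|R\|^2\,.
\]
\end{lemma}

\begin{proof}
Write $\Phi=R(K,W^tx)$. We use induction on $\ell+q$, the case $\ell=q=0$ being trivial. All the products formed below have degree at most $4t\ell+2tq\le r$ in $z$, so \eqref{eq-W} applies.

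\medskip
\noindent{\bf Case 1}: $q\ge1$. Let $S=(\nabla_xR)(K,W^tx)$, so that $\nabla_x\Phi=W^tS$. By (H4), \eqref{eq-W} and the induction hypothesis for each entry of $S$,
\[
q\|\Phi\|^2=\|W^tS\|^2\le\bar\gamma^{\,t}\|S\|^2\le(2\alpha)^\ell\bar\gamma^{\,tq}\|\nabla_xR\|^2=q\,(2\alpha)^\ell\bar\gamma^{\,tq}\|R\|^2\,.
\]

\noindent{\bf Case 2}: $q=0$ and $\ell\ge1$. Let $S=(\nabla_wR)(K)$. We have
\[
\mathrm dK=\tau^2\sum_{\substack{a,b\ge0\\a+b<2t}}W^a\big(\mathrm dz\,z^\top+z\,\mathrm dz^\top\big)W^b\,,\qquad\text{so}\qquad
\nabla_z\Phi=\tau^2\sum_{\substack{a,b\ge0\\a+b<2t}}W^a(S+S^\top)W^bz\,.
\]
The triangle inequality and \eqref{eq-W} give
\[
\|\nabla_z\Phi\|\le2\tau^2\sqrt{m+r}\sum_{a,b\ge0}\bar\gamma^{(a+b)/2}\|S\|=2\sqrt\alpha\,\|S\|\,.
\]
Every monomial of $\Phi$ has degree at least $2\ell$, so $2\ell\|\Phi\|^2\le\|\nabla_z\Phi\|^2\le4\alpha\|S\|^2$. By the induction hypothesis, $\|S\|^2\le(2\alpha)^{\ell-1}\|\nabla_wR\|^2=\ell(2\alpha)^{\ell-1}\|R\|^2$. The claim follows.
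\end{proof}

The next lemma is where the shuffling is used. Its bound does not depend on $n$.

\begin{lemma}\label{lem-trace}
For even $p\ge2$ and $0\le\ell\le p/2$,
\[
\sum_{P\in\mathcal B_p}\|\mathcal R_\ell P\|^2\le2^{p-\ell}\binom p{2\ell}(2\ell-1)!!\;d^{\,p-\ell}\,.
\]
Moreover $|\mathcal B_p|\le2^p(p-1)!!$.
\end{lemma}

\begin{proof}
The \emph{profile} of a monomial in $(w,x)$ is the vector $\mu\in\mathbb N^n$ obtained by adding the unit vector $e_i$ for each factor $x_{ia}$, and $e_i+e_j$ for each factor $w_{ij}$. Monomials with different profiles are orthogonal. The map $\mathcal R_\ell$ preserves profiles and commutes with relabeling $[n]$. Let $\mathcal V_\mu$ be the span of the monomials in $x$ with profile $\mu$. This space is stable under $O(d)$.

The space $\mathcal I_p$ is the orthogonal sum of subspaces $\mathcal I_\mu$ indexed by non-increasing $\mu$ with $|\mu|=p$, where $\mathcal I_\mu$ involves only the profiles that are rearrangements of $\mu$. There are at most $2^p$ such $\mu$. Let $o_\mu$ be the number of distinct rearrangements, and let $P_\mu$ be the component in $\mathcal V_\mu$ of $P\in\mathcal I_\mu$. By permutation invariance,
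\[
\|P\|^2=o_\mu\|P_\mu\|^2\,,\qquad\|\mathcal R_\ell P\|^2=o_\mu\|\mathcal R_\ell P_\mu\|^2\,.
\]
So $P\mapsto\sqrt{o_\mu}\,P_\mu$ embeds $\mathcal I_\mu$ isometrically in $\mathcal V_\mu$ and preserves $\|\mathcal R_\ell P\|$. The sum in the lemma is the squared Hilbert--Schmidt norm of $\mathcal R_\ell$ on $\mathcal I_p$. It is therefore at most $2^p\max_\mu h_\mu$, where $h_\mu$ is the squared Hilbert--Schmidt norm of $\mathcal R_\ell$ on $\mathcal V_\mu$.

Fix a sequence $i_1,\dots,i_p$ in which each $i\in[n]$ occurs $\mu_i$ times. For $a\in[d]^p$ put $x_{[a]}=\prod_sx_{i_sa_s}$. Each monomial $x^{\mathsf A}$ of profile $\mu$ equals $x_{[a]}$ for exactly $\mu!/\mathsf A!$ choices of $a$. Hence
\[
h_\mu=\sum_{\mathsf A\text{ of profile }\mu}\frac{\|\mathcal R_\ell x^{\mathsf A}\|^2}{\mathsf A!}=\frac1{\mu!}\sum_{a\in[d]^p}\|\mathcal R_\ell x_{[a]}\|^2\,.
\]
Let $M$ range over sets of $\ell$ disjoint pairs in $[p]$, and write $a\sim M$ if $a$ is constant on each pair of $M$. With $\widetilde w=(w+w^\top)/2$, definition \eqref{eq-R} gives
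\[
\mathcal R_\ell x_{[a]}=\sum_{M:\,a\sim M}y_{M,a}\,,\qquad y_{M,a}=\prod_{\{s,s'\}\in M}\widetilde w_{i_si_{s'}}\prod_{s\text{ unpaired}}x_{i_sa_s}\,.
\]
We have $\langle\widetilde w_{ij},\widetilde w_{i'j'}\rangle=\frac12(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$. So (H5) yields
\[
0\le\langle y_{M,a},y_{M',a}\rangle\le2^{-\ell}\,\#\{\pi\in\mathfrak S_p:\ \pi(M)=M',\ i_{\pi(s)}=i_s\text{ for all }s\}\,.
\]
The sum of the right side over $M'$ is $2^{-\ell}\mu!$. Therefore
\[
h_\mu\le2^{-\ell}\,\#\{(a,M):a\sim M\}=2^{-\ell}\binom p{2\ell}(2\ell-1)!!\;d^{\,p-\ell}\,,
\]
which proves the first claim.

For the second claim, note that $P_\mu$ is $O(d)$-invariant. By the first fundamental theorem of invariant theory \cite{Weyl39}, every $O(d)$-invariant polynomial in $x$ is a polynomial in the inner products of the rows of $x$. So $P_\mu$ lies in the span of the products $\prod_{\{s,s'\}\in M}(xx^\top)_{i_si_{s'}}$, where $M$ ranges over the $(p-1)!!$ perfect matchings of $[p]$.
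\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}, Item (1)]
The summands in Lemma~\ref{lem-substitution} have different degrees in $x$, so they are orthogonal. By \eqref{eq-certificate} and Lemmas~\ref{lem-composition} and~\ref{lem-trace}, for even $2\le p\le D$,
\begin{align*}
\sum_{P\in\mathcal B_p}\E\Big[\E[\He P(X)\mid Y]^2\Big]
&\le\sum_{\ell=0}^{p/2}(2\alpha)^\ell\bar\gamma^{\,t(p-2\ell)}\sum_{P\in\mathcal B_p}\|\mathcal R_\ell P\|^2\\
&\le2^p\sum_{\ell=0}^{p/2}\binom p{2\ell}(2\ell-1)!!\,(\alpha d)^\ell\,(\bar\gamma^{\,t}d)^{p-2\ell}\,.
\end{align*}
Use $(2\ell-1)!!\le p^\ell$ and Lemma~\ref{lem-adv}. For every $t\geq1$ such that $\bar\gamma<1$, we obtain
\begin{equation}\label{eq-master}
\Adv_{\le D}^2\le1+\sum_{\substack{2\le p\le D\\p\text{ even}}}\Big(2\sqrt{p\alpha d}+2\bar\gamma^{\,t}d\Big)^p\,.
\end{equation}

Let $t$ be the least integer with $2n^2(1-\epsilon/2)^{t-1}\le1$, so that $t=O_\epsilon(\log n)$. If $c$ is small, then $D\le cN/\log n$ implies $r\le\epsilon N/4$. Hence
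\[
\bar\gamma\le(1+\epsilon/4)^2\gamma\le\min\{1-\epsilon/2,\,2\gamma\}\,.
\]
It follows that $\alpha d=O_\epsilon(\tau^4md)=O_\epsilon(1/\kappa)$ and
\[
\bar\gamma^{\,t}d\le2\gamma d(1-\epsilon/2)^{t-1}\le\gamma d/n^2\le1/\kappa\,.
\]
Since $\kappa\ge1$, the $p$-th term of \eqref{eq-master} is at most $(C_1p/\kappa)^{p/2}$ for some $C_1=C_1(\epsilon)$. If $c\le1/(2C_1)$, this is at most $(C_1p/\kappa)\,2^{1-p/2}$. Summing over $p$ completes the proof.
\end{proof}

\subsection{Proof of Item (2)}\label{subsec-item2}

Here we apply only the first substitution. Let $P\in\mathcal B_p$ and regard $P_G(z)=P(\tau zG)$ as a polynomial in $z$ for fixed $G$. By \eqref{eq-ibp} and (H2), the variables $\He P(X)$ and $\He P_G(Z)$ have the same conditional expectation given $Y$. By Jensen's inequality, (H1), (H5) and Lemma~\ref{lem-gaussian},
\[
\E\Big[\E[\He P(X)\mid Y]^2\Big]\le\E_G\|P_G\|^2\le\tau^{2p}\,\E\|G\|_{\op}^{2p}\le\big(C_1\tau^2(m+p)\big)^p\,,
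\]
where $C_1$ is an absolute constant and we used $d\le m$. By Lemma~\ref{lem-trace}, $|\mathcal B_p|\le(4p)^{p/2}$. Lemma~\ref{lem-adv} now gives
\[
\Adv_{\le D}^2\le1+\sum_{\substack{2\le p\le D\\p\text{ even}}}\beta_p^{p/2}\,,\qquad\beta_p=4C_1^2\,p\,\lambda^2(1+p/m)^2\,.
\]
The assumption on $D$ gives $\beta_p\le8C_1^2(c+c^3)\le1/2$ for small $c$. Also $\beta_p\le16C_1^2p^3\lambda^2$. The sum is therefore at most $16C_1^2\lambda^2\sum_pp^32^{1-p/2}=O(\lambda^2)$. \qed

\subsection{Proof of Item (3)}\label{subsec-item3}

Assume the hypotheses of Item~(3). Let $\widehat U$ be the orthogonal projection onto the span of the top $d$ eigenvectors of $YY^\top$, and put
\[
A=\frac{XX^\top}{\sqrt d}\,,\qquad B=\frac{n\widehat U}{\sqrt d}\,,\qquad\rho=\frac{1-1/\gamma}{1+1/\lambda}\ge\rho_0:=\Big(\frac\epsilon{1+\epsilon}\Big)^2\,.
\]

\begin{lemma}\label{lem-local}
Suppose $\rho\to\rho_\infty$, and fix $k$. In the aligned model, all mixed moments of $(A_{ij},B_{ij})_{1\le i<j\le k}$ converge to those of independent pairs of standard Gaussians with correlation $\rho_\infty$. Under $\Qb$ the same holds with correlation $0$.
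\end{lemma}

\begin{proof}
Put $A'=A/n$ and $B'=B/n$. By Lemma~\ref{lem-gaussian}, $\|X^\top X/n-I\|_{\op}\to0$ in probability. So in probability the operator norms of $A'$ and $B'$ tend to $0$, and their Frobenius norms tend to $1$. In the aligned model, $\tr(A'B')\to\rho_\infty$ in probability by Lemma~\ref{lem-overlap}. Under $\Qb$, $\tr(A'B')$ is nonnegative with mean $d/n\to0$.

In both models the law of $(A,B)$ is invariant under simultaneous conjugation by $O(n)$. So the upper left $k\times k$ corners have the joint law of $(O^\top AO,O^\top BO)$, where $O=\xi(\xi^\top\xi)^{-1/2}$ and $\xi$ is an independent $n\times k$ standard Gaussian matrix. We have $\xi^\top\xi/n=I+O_P(n^{-1/2})$. The matrix $\xi^\top A'\xi$ is positive semidefinite with expected trace $k\sqrt d$. Thus
\[
O^\top AO=\xi^\top A'\xi+O_P\big(\sqrt{d/n}\big)\,,
\]
and likewise for $B$.

Condition on $(A,B)$. Any linear combination of off-diagonal entries of $\xi^\top A'\xi$ and $\xi^\top B'\xi$ is a centered Gaussian quadratic form whose matrix has vanishing operator norm. After diagonalizing, Lyapunov's theorem shows that it is asymptotically normal. Entries at different positions above the diagonal are uncorrelated. The two entries at one position have variances $\|A'\|_{\Fr}^2$ and $\|B'\|_{\Fr}^2$, and covariance $\tr(A'B')$. This proves convergence in law.

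It remains to bound the moments. Those of $A_{12}$ are clearly bounded. The component of $\widehat Ue_1$ orthogonal to $e_1$ has a rotation-invariant law, and its squared length is at most $\widehat U_{11}\sim\mathrm{Beta}(\frac d2,\frac{n-d}2)$. Hence $\E\widehat U_{12}^{2j}=O_j((d/n^2)^j)$, and the moments of $B_{12}$ are bounded too.
\end{proof}

We next choose the graphs to count. Fix an integer $b$ with $b!\ge2(18/\rho_0^4)^{6b}$, and let $L\ge1$. Start with a path on $v=4bL+2$ vertices, and cut its interior vertices into $L$ consecutive blocks of length $4b$. In each block add a perfect matching that joins only vertices at even distance along the path. There are $((2b-1)!!)^2\ge b!$ choices per block. The result is a connected simple graph with $h=6bL+1$ edges, in which every degree is $1$ or $3$.

Such a graph has at most $2^v$ Hamiltonian paths starting at a leaf, so each isomorphism class arises at most $2^v$ times. Let $\mathcal G_L$ contain one graph from each class, and put $\eta=v!/v^v\ge3^{-v}$. Since $h\le2v$ and $v\le6bL$,
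\begin{equation}\label{eq-snr}
|\mathcal G_L|\,\eta^2\rho^{2h}\ge(b!)^L(\rho_0^4/18)^v\ge2^L\,.
\end{equation}

Draw two independent uniform colorings $\chi,\chi':[n]\to[v]$. For $\Gamma\in\mathcal G_L$ define
\[
S_\Gamma=\frac1{\sqrt{\eta\,|\mathrm{Aut}(\Gamma)|\,n^v}}\sum_{\substack{\phi:V(\Gamma)\to[n]\\\chi\circ\phi\text{ bijective}}}\ \prod_{\{u,u'\}\in E(\Gamma)}A_{\phi(u)\phi(u')}\,.
\]
Define $S'_\Gamma$ in the same way from $(B,\chi')$. The test statistic is $f_L=\sum_{\Gamma\in\mathcal G_L}S_\Gamma S'_\Gamma$.

\begin{lemma}\label{lem-moments}
For fixed $L$ we have $\E_\Pb f_L=|\mathcal G_L|\eta\rho^h+o(1)$ and $\E_\Qb f_L=o(1)$. The variance of $f_L$ under either law is at most $2|\mathcal G_L|+o(1)$.
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume $\rho\to\rho_\infty$. Permuting the rows of $Y$ amounts to permuting $\chi'$, so we may replace $\Pb$ by the aligned model.

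Expand the expectation of a product of $k$ factors from $\{S_\Gamma,S'_\Gamma\}$ as a sum over $k$-tuples of embedded graphs. The law of $(A,B)$ is invariant under simultaneous conjugation by diagonal sign matrices, and all degrees are odd. So a term vanishes unless every point of $[n]$ lies in an even number of the $k$ graphs. By Lemma~\ref{lem-local} each term is $O(n^{-kv/2})$. The tuples that cover fewer than $kv/2$ points therefore contribute $o(1)$ in total. In the remaining tuples, every covered point lies in exactly two graphs. By Lemma~\ref{lem-local} again, those in which some edge is used only once also contribute $o(1)$.

Consider a surviving tuple, and suppose that two of its graphs share a point. No other graph contains that point, so the two share all their edges there. By connectedness they coincide. Thus the $k$ graphs split into vertex-disjoint pairs of identical graphs.

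A pair of copies of $\Gamma$ can be placed in $(1+o(1))|\mathrm{Aut}(\Gamma)|n^v$ ways. If both copies use the same matrix, the coloring contributes $\eta$ and the edges contribute $1$ in the limit. Otherwise the colorings contribute $\eta^2$ and the edges contribute $\rho_\infty^h$. By Wick's formula, the moments of $(S_\Gamma,S'_\Gamma)_{\Gamma\in\mathcal G_L}$ converge to those of independent pairs of standard Gaussians with correlation $\eta\rho_\infty^h$. The product of such a pair has mean $\eta\rho_\infty^h$ and variance at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}, Item (3)]
We compute $S_\Gamma$ by dynamic programming along the path. The state consists of the images of the last $4b$ vertices and the set of colors used so far. This takes $2^v\,\mathrm{poly}(v)\,n^{4b+1}$ operations.

Let $L=L_n\to\infty$ slowly enough that the estimates of Lemma~\ref{lem-moments} still hold, that $2^v\le n$, and that $\mathcal G_L$ can be listed in time $n$. Then $f_L$ is computable in time $(mn)^{O_\epsilon(1)}$. By \eqref{eq-snr}, the squared difference of its means is at least $(1-o(1))2^{L-1}$ times either variance. By Chebyshev's inequality, thresholding $f_L$ at $\frac12|\mathcal G_L|\eta\rho^h$ gives vanishing errors.

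Averaging $f_L$ over the colorings preserves its means and does not increase its variances. The average lies in $\mathcal F_{2h}$, and we may choose $L_n$ so that $2h\le D$.
\end{proof}

\subsection{Proof of Item (4)}\label{subsec-item4}

Let $C_1$ and then $C_0$ be large absolute constants, and put $s=\lceil C_0\kappa\log n\rceil$. Since $\gamma\le1$, we have $\kappa\ge n/d\ge1$ and $\tau^2N\le1$. If $C$ is large, the assumption $C\kappa\log n\le N$ gives $2s\le N$ and $d\ge20\log n$.

Let $X_{(1)}$ and $X_{(2)}$ be the first two blocks of $s$ rows of $X$, and let $M=X_{(1)}X_{(2)}^\top$. For an injection $\iota:[2s]\to[n]$, let $B^\iota$ be the $s\times s$ matrix with entries $B^\iota_{ij}=(YY^\top)_{\iota(i),\iota(s+j)}$. Define
\[
T_\iota=\tr(M^\top B^\iota)\,\mathbf 1\big\{\|B^\iota\|_{\op}\le C_1\sqrt{ms}\big\}\,,\qquad\bar T=\tau^2mds^2\,,\qquad f=\sum_\iota\big(2T_\iota/\bar T\big)^k\,,
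\]
where $k$ is an even integer in $[4s\log n,10s\log n]$. Then $f$ is nonnegative, lies in $\mathcal F_{2k}$, and has at most $n^{2s}$ terms. This gives the stated degree and running time. Note that $\bar T^2=mds^4/\kappa$.

\medskip
\noindent{\bf Under $\Qb$.} Condition on $Y$ and take a singular value decomposition of $B^\iota$. Then $T_\iota$ has the law of $\sum_{i\le s}\sum_{a\le d}b_i\xi_{ia}\xi'_{ia}$, with independent standard Gaussians $\xi_{ia},\xi'_{ia}$ and $|b_i|\le C_1\sqrt{ms}$. Since $2k\le sd$,
\[
\E_\Qb[T_\iota^{2k}]\le(2k-1)!!\,(C_1^2ms)^k\,\E\big[(\chi^2_{sd})^k\big]\le(2k\cdot C_1^2ms\cdot2sd)^k\,.
\]
Hence, for large $C_0$,
\[
\E_\Qb\big[(2T_\iota/\bar T)^{2k}\big]\le(16C_1^2k\kappa/s^2)^k\le(160C_1^2/C_0)^k\le e^{-2k}\,.
\]
By Minkowski's inequality, $\sqrt{\E_\Qb[f^2]}\le n^{2s}e^{-k}\le n^{-2s}\to0$.

\medskip
\noindent{\bf Under $\Pb$.} Let $\iota$ be the true matching of the first $2s$ rows. Let $\widetilde X$ consist of these rows and $\widetilde Y$ of the matching rows of $Y$. Given $X$, the columns of $\widetilde Y$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma=I+\tau^2\widetilde X\widetilde X^\top$. The off-diagonal block of $\Sigma$ is $\tau^2M$. With probability $1-o(1)$, and with absolute implied constants,
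\[
\|\Sigma\|_{\op}\lesssim1+\tau^2(s+d)\lesssim1\,,\qquad\|M\|_{\op}\lesssim\sqrt{s(s+d)}\,,\qquad\|\widetilde Y\widetilde Y^\top-m\Sigma\|_{\op}\lesssim\sqrt{ms}\,.
\]
All three follow from Lemma~\ref{lem-gaussian}. For the second, restrict $X_{(2)}$ to the row space of $X_{(1)}$, which has dimension at most $s$. Since $\tau^4m(s+d)\le2\gamma\le2$, we have $m\tau^2\|M\|_{\op}\lesssim\sqrt{ms}$. So for large $C_1$ the indicator in $T_\iota$ equals $1$ with probability $1-o(1)$.

Given $X_{(1)}$, the variable $\|M\|_{\Fr}^2$ has mean $s\|X_{(1)}\|_{\Fr}^2$ and variance at most $2s\|X_{(1)}\|_{\Fr}^4$. Hence $\|M\|_{\Fr}^2=(1+o(1))s^2d$ with probability $1-o(1)$. Given such an $X$, the variable $\tr(M^\top B^\iota)$ is a sum of $m$ independent Gaussian quadratic forms. Its mean is $m\tau^2\|M\|_{\Fr}^2=(1+o(1))\bar T$, and its variance is
\[
O\big(m\|\Sigma\|_{\op}^2\|M\|_{\Fr}^2\big)=O(\bar T^2\kappa/s^2)=o(\bar T^2)\,.
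\]
Thus $T_\iota\ge\bar T/2$, and so $f\ge1$, with probability $1-o(1)$. \qed

\appendix

\section{Preliminary results on random matrices}

\begin{lemma}[{\cite[Theorem II.13]{DS01}}]\label{lem-gaussian}
Let $a\ge b$ and $u\ge0$. With probability at least $1-2e^{-u^2/2}$, all $b$ singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$.
\end{lemma}

For fixed $d$ and $m\asymp n$, the next formula is the classical eigenvector overlap in the spiked covariance model; see \cite{Paul07}. We need it for growing $d$ and any ratio $m/n$, so we include a proof. It uses a block bidiagonal form of the kind introduced for spiked models in \cite{BV16}.

\begin{lemma}\label{lem-overlap}
Assume the hypotheses of Theorem~\ref{thm-main}, Item (3), and let $U_0=X(X^\top X)^{-1/2}$. In the aligned model, $\frac1d\tr(U_0^\top\widehat UU_0)-\rho\to0$ in probability.
\end{lemma}

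\begin{proof}
All estimates below are in operator norm and hold with probability $1-o(1)$. Put $\theta=\tau^2n$ and
\[
\Delta=\theta m=\lambda n=\sqrt{\gamma mn}\,.
\]
The hypotheses give $n+\sqrt{mn}=O(\Delta)$ and $\sqrt{md}+\sqrt{nd}=o(\Delta)$.

Write $Y=\Sigma^{1/2}Z'$, where $\Sigma=I+\tau^2XX^\top$ and $Z'$ is standard Gaussian and independent of $X$. The matrix $\Sigma$ is the identity on the orthogonal complement of the columns of $U_0$. Also $\Sigma U_0=U_0\Sigma_0$, where $\Sigma_0=I+\tau^2X^\top X=(1+\theta)I+o(\theta)$.

Define matrices $V_0,U_1,V_1,U_2,\dots$ with $d$ orthonormal columns by successive polar decompositions:
\begin{itemize}
\item $V_jM_j$ is the projection of $Z'^\top U_j$ onto the orthogonal complement of $V_0,\dots,V_{j-1}$;
\item $U_{j+1}M'_j$ is the projection of $Z'V_j$ onto the orthogonal complement of $U_0,\dots,U_j$.
\end{itemize}
Here $M_j$ and $M'_j$ are positive definite $d\times d$ matrices. By induction, omitting terms with index $-1$,
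\[
Z'^\top U_j=V_jM_j+V_{j-1}M'_{j-1}\,,\qquad Z'V_j=U_jM_j+U_{j+1}M'_j\,.
\]
Each projection reveals a block of $Z'$ that is orthogonal to everything revealed earlier, and this block is conditionally standard Gaussian. For fixed $j$, Lemma~\ref{lem-gaussian} therefore gives $M_j=\sqrt m\,I+O(\sqrt d)$ and $M'_j=\sqrt n\,I+O(\sqrt d)$. Consequently
\[
YY^\top U_j=\sum_{i\geq0}J_{ij}U_i+o(\Delta)\,,
\]
where $J$ is the symmetric tridiagonal matrix with entries
\[
J_{00}=m+\Delta\,,\quad J_{01}=\sqrt{(1+\theta)mn}\,,\quad J_{jj}=m+n\,,\quad J_{j,j+1}=\sqrt{mn}\qquad(j\ge1)\,.
\]
Here we also used $J_{01}=\Delta\sqrt{\gamma^{-1}+\lambda^{-1}}=O(\Delta)$.

Let $c_0=1$ and $c_j=\sqrt{\gamma^{-1}+\lambda^{-1}}\;\gamma^{-(j-1)/2}$ for $j\ge1$. Direct substitution gives
\[
Jc=\Lambda c\quad\text{with}\quad\Lambda=m+n+\Delta(1+\gamma^{-1})\,,\qquad\sum_{j\ge0}c_j^2=\frac1\rho\,.
\]
Fix $k\ge2$ and put $F=\sum_{j\le k}c_jU_j$. Then $F^\top F=(\sum_{j\le k}c_j^2)I$ and
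\[
\|(YY^\top-\Lambda I)F\|_{\op}\le(2c_k+o(1))\Delta\,.
\]
By the Courant--Fischer theorem and Lemma~\ref{lem-gaussian}, the $(d+1)$-th largest eigenvalue of $YY^\top$ is at most
\[
\|(I-U_0U_0^\top)Y\|_{\op}^2\le\|Z'\|_{\op}^2\le(\sqrt m+\sqrt n+\sqrt d)^2=\Lambda-\Delta(1-\gamma^{-1/2})^2+o(\Delta)\,.
\]
Hence $\|(I-\widehat U)F\|_{\op}=O_\epsilon(c_k)+o(1)$. The projections $\widehat U$ and $FF^\top/\sum_{j\le k}c_j^2$ both have rank $d$, so they differ by $O_\epsilon(c_k)+o(1)$. Since $U_0^\top F=I$, we conclude that
\[
\frac1d\tr(U_0^\top\widehat UU_0)=\Big(\sum_{j\le k}c_j^2\Big)^{-1}+O_\epsilon(c_k)+o(1)\,.
\]
The $c_j$ are bounded by a geometrically decaying sequence that depends only on $\epsilon$. Letting $k\to\infty$ completes the proof.
\end{proof}

\end{document}
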